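\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{\bf Lyapunov-like transformations and\\ dimension-free bounds on the barrier parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The barrier parameter $\vartheta(K)$ of a proper cone $K$ governs the iteration bounds of interior-point methods on $K$. In general, it can be as large as the dimension. The Lyapunov-like transformations on $K$ supply the bilinear equations of its complementarity system. We show that they also control $\vartheta(K)$. If $K$ is invariant under any compact linear group whose generic orbits have codimension $k$, then $\vartheta(K)\le 4k^2$, whatever the dimension, and some cone invariant under the same group has $\vartheta\ge k$. If the Lyapunov-like transformations on $K$ are closed under adjoints, as they are for every self-dual cone, then $r\le\vartheta(K)\le Cr^2(r+c)^2$. Here $C$ is an absolute constant, $r$ is the real rank of the automorphism group, and $c$ is the codimension of its generic orbits.
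\end{abstract}

\section{Introduction}

Jeong and Gowda \cite{jg} distinguish two senses in which a cone can be good for optimization: it may support efficient algorithms, or its complementarity condition may split into many bilinear equations. Symmetric cones have both properties. They looked for further examples of the second kind among permutation invariant and spectral cones. The question behind the present paper is whether the second property accounts for the first.

Let $K$ be a proper (closed, convex, pointed and solid) cone in a finite dimensional real Hilbert space $V$. A {\it $\vartheta$-barrier} for $K$ is a convex $C^3$ function $F$ on $\inte(K)$ that tends to $\infty$ at the boundary and satisfies
\[
F(tx)=F(x)-\vartheta\log t,\qquad |F'''(x)[h,h,h]|\le 2\,F''(x)[h,h]^{3/2}
\]
for all $x\in\inte(K)$, $t>0$ and $h\in V$. With such a function, path-following methods take $O(\sqrt\vartheta\log(1/\varepsilon))$ iterations \cite{nn}. The {\it barrier parameter} $\vartheta(K)$ is the infimum of the possible values of $\vartheta$.

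A linear map $L$ on $V$ is {\it Lyapunov-like} on $K$ if $\ip{Lx}{s}=0$ for every orthogonal pair $x\in K$, $s\in K^*$. These maps form the Lie algebra $\LL(K)$ of the automorphism group of $K$ \cite{gt}, and its dimension is the Lyapunov rank. For a given $x$, the relations $\ip{Lx}{s}=0$ impose $\dim \LL(K)x$ independent equations on $s$. Thus
\[
c(K):=\dim V-\max_{x\in V}\dim \LL(K)x
\]
counts the equations that are missing, for generic $x$, from a square system.

The following results on $\vartheta(K)$ are the closest to ours.
\begin{itemize}
\item[(1)] Every proper cone has $\vartheta(K)\le\dim V$. This is due to Hildebrand \cite{hil} and Fox \cite{fox} (see also \cite{ly}), after the bound $O(\dim V)$ of \cite{nn}.
\item[(2)] If $K$ is homogeneous, which is the case $c(K)=0$, then $\vartheta(K)$ is the rank of $K$ \cite{gut}.
\item[(3)] Separable barriers lift from vectors to symmetric matrices with the loss of a constant factor \cite{ps}. Barriers with parameter close to the rank are known for several families of spectral cones \cite{ckv}.
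\item[(4)] In dimension four, the cones with $c(K)\le1$ have been classified \cite{v1}, and canonical barriers of several such families have been studied \cite{v2}.
\end{itemize}

The bounds in (2) and (3) rest on an algebraic description of the cone or on eigenvalues. We prove bounds that need neither. Suppose that $K$ is invariant under an arbitrary compact group $G$ whose generic orbits have codimension $k$. Let $V^H$ be the subspace fixed by the stabilizer $H$ of a generic point. In Section 4 we show that
\[
\vartheta(K)\le\dim V^H\le 4k^2,
\]
and that some $G$-invariant cone has $\vartheta\ge k$. So $k$ determines the worst barrier parameter of a $G$-invariant cone up to squaring. In Section 5 we pass to noncompact groups. If $\LL(K)$ is closed under adjoints, and $r$ is the largest dimension of a commuting space of self-adjoint Lyapunov-like transformations, then
\[
r\le\vartheta(K)\le C\,r^2\,(r+c(K))^2
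\]
with an absolute constant $C$. For these cones, then, the conclusion of (2) survives in polynomial form when some bilinear equations are missing.

As in (1), our barrier solves a Monge--Amp\`ere equation, and we make no claim about the cost of evaluating it. We have not been able to decide whether $4k^2$ can be replaced by $O(k)$, or whether the hypothesis on adjoints can be removed.

\section{Preliminaries}

We write $m=\dim V$. For a self-adjoint $A$, we put $A[v,w]=\ip{Av}{w}$ and $A[v]=A[v,v]$. Likewise, $F'''(x)[h]=F'''(x)[h,h,h]$. We use three standard properties of a $\vartheta$-barrier \cite[Chapter 2]{nn}. With $\|u\|_x^2=F''(x)[u]$,
\begin{itemize}
\item $F''(x)x=-\nabla F(x)$ and $-\ip{\nabla F(x)}{x}=\vartheta$;
\item $x-u\in K$ whenever $\|u\|_x\le1$;
\item $\|u\|_x\le-\ip{\nabla F(x)}{u}$ for all $u\in K$.
\end{itemize}

\begin{proposition}[Cheng--Yau; Hildebrand \cite{hil}; Fox {\cite[Theorems 1.3, 1.4]{fox}}]\label{can}
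Every proper cone $Q$ in an $n$-dimensional Hilbert space has a $C^\infty$ $n$-barrier $f$ that satisfies $\log\det f''=2f$ and is invariant under all orthogonal maps preserving $Q$.
\end{proposition}

This $f$ is the {\it canonical barrier} of $Q$. Our lower bounds come from the following variant of the arguments in \cite{nn} and \cite{gut}.

\begin{proposition}\label{chain}
If $K$ has faces $\{0\}\ne K_1\subsetneq\cdots\subsetneq K_l=K$, then $\vartheta(K)\ge l$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and choose $u_i$ in the relative interior of $K_i$. The point $u_1+\cdots+u_{i-1}-\eta u_i$ is not in $K$, since otherwise $u_i$ would lie in the face $K_{i-1}$ (with $K_0=\{0\}$). As $K$ is closed, we may take $u_2,u_3,\ldots$ successively so small that the interior point $x=\sum u_i$ satisfies $x-(1+\eta)u_i\notin K$ for every $i$. For any $\vartheta$-barrier we get $\vartheta\ge\sum\|u_i\|_x\ge l/(1+\eta)$.
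\end{proof}

Let a compact Lie group $G$, with Lie algebra $\g$, act orthogonally on $V$. Its {\it cohomogeneity} is $k=m-\max_x\dim\g x$. We write $G_x$ for the stabilizer of $x$, $\Sigma_x$ for the subspace fixed by $G_x$, and $\Pi_x$ for the orthogonal projection onto $\Sigma_x$. Thus $\Pi_x$ is the average of the elements of $G_x$. We recall the principal orbit and slice theorems \cite[Chapters II, IV]{bredon}.
\begin{itemize}
\item There is a stabilizer $H$, called {\it principal}, such that every stabilizer contains a conjugate of $H$. A point $x$ is {\it regular} if $G_x$ is conjugate to $H$.
\item If $x$ is regular, then $(\g x)^\perp$ has dimension $k$ and is contained in $\Sigma_x$.
\item For any $w$, the action of $G_w$ on $(\g w)^\perp$ has cohomogeneity $k$, and its principal stabilizers are conjugate to $H$ in $G$.
\end{itemize}
We put $\Sigma=V^H$ and $n=\dim\Sigma$, and let $N$ be the normalizer of $H$ in $G$. Every orbit meets $\Sigma$.

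\begin{proposition}[\cite{lr}; \cite{s75}, \cite{s80}]\label{lr}
Restriction to $\Sigma$ is a bijection from the $G$-invariant polynomials on $V$ onto the $N$-invariant polynomials on $\Sigma$. The same holds for $C^\infty$ functions. In particular, $Gx\cap\Sigma=Nx$ for $x\in\Sigma$.
\end{proposition}

We need three further facts. Part (b) follows the pattern of Lewis's transfer principle \cite{lewis}. Part (c) is a known inequality (see \cite{putt}), whose short proof we include.

\begin{proposition}\label{facts}\leavevmode
\begin{itemize}
\item[(a)] The nonregular points lie in an algebraic subset of $V$ that does not contain $\Sigma$. Near a regular point, all points $y$ are regular and $\Pi_y$ is a rational function of $y$.
\item[(b)] If $\varphi:\Sigma\to\R\cup\{\infty\}$ is proper, closed, convex and $N$-invariant, then its $G$-invariant extension to $V$ is convex.
\item[(c)] $\rank G-\rank H\le k$.
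\end{itemize}
\end{proposition}

\begin{proof}
(a) The values at $x$ of the $G$-equivariant polynomial maps $V\to V$ form a subspace of $\Sigma_x$. It is all of $\Sigma_x$: for $v\in\Sigma_x$, approximate the map $gx\mapsto gv$ uniformly on $Gx$ by polynomial maps and average them over $G$.

Let $x$ be regular, and choose such maps $P_1,\ldots,P_n$ whose values at $x$ form a basis of $\Sigma_x$. Suppose that the vectors $P_i(y)$ are independent. The group $G_y$ contains $G_{x'}$ for some regular $x'$. Comparing dimensions gives $\Sigma_y=\Sigma_{x'}\ni x'$, and hence $G_y=G_{x'}$. So $y$ is regular, and the $P_i(y)$ form a basis of $\Sigma_y$. This proves the second assertion. The first follows on taking $x\in\Sigma$.

(b) Let $x,y\in\Sigma$, with $y$ regular. A maximizer $x'$ of $\ip{\cdot}{y}$ on $Gx$ is orthogonal to $\g y$, so $x'\in Gx\cap\Sigma=Nx$. Therefore
\[
\max_{g\in G}\ip{gx}{y}=\max_{g\in N}\ip{gx}{y},
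\]
and by (a) and continuity this holds for all $y\in\Sigma$. Let $\varphi^*$ be the conjugate of $\varphi$ in $\Sigma$. The function $x\mapsto\sup_{g\in G,\,y\in\Sigma}\,(\ip{gx}{y}-\varphi^*(y))$ is convex and $G$-invariant on $V$, and it equals $\varphi$ on $\Sigma$.

(c) We use induction on $\dim V$, the case $V=\{0\}$ being clear. Take $w\ne0$ in an irreducible submodule for a maximal torus of $G$. Then $\rank G_w\ge\rank G-1$. On $(\g w)^\perp\cap w^\perp$, the group $G_w$ has cohomogeneity $k-1$ and a principal stabilizer conjugate to $H$. So $\rank G_w-\rank H\le k-1$.
\end{proof}

\section{A determinant inequality for rational matrix functions}

The result of this section involves no cones or groups. Its proof adapts the zero and pole counting used for Nevanlinna functions with one negative square \cite{kl}.

For a function $u$ that is smooth near $t=0$, let
\[
\Lambda(u):=\text{the coefficient of $t^3$ in the Taylor expansion of }(1-t)u(t).
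\]
If $X$ commutes with a projection $\Pi$, then $\det_\Pi X:=\det(X\Pi+I-\Pi)$ is the determinant of $X$ on the range of $\Pi$.

Let $\Pi(t)$ be a rational function whose values for small real $t$ are orthogonal projections of rank $n$ on $V$. The identities $\Pi^2=\Pi=\Pi^\T$ and $\tr\Pi=n$ then hold identically. In particular, $\Pi$ is bounded on the real line and has no real poles.

\begin{theorem}\label{det}
Let $0<\delta<\frac14$ and $\kappa=1+\delta$. Let $\Phi_0,Z,A$ be self-adjoint operators on $V$, with $\Phi_0$ positive definite. Let $h\in V$ and $a=\Phi_0h$ satisfy $\ip{a}{h}=1$ and $\|Zh\|^2=\delta$. Suppose that
\begin{equation}\label{model}
\Psi(t):=\Phi_0+\frac{\kappa t}{1-t}\,aa^\T-tZ(I-tA)^{-1}Z
\end{equation}
commutes with $\Pi(t)$, and that $\Pi(1)a=a$. Then
\[
\Lambda\big(\log{\det}_\Pi\Psi\big)\le\frac{n-2}{6}+8n(m+1)\delta .
\]
\end{theorem}

\begin{proof}
We regard all functions as functions of $z=1/t$, so that
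\[
\Psi=\Phi_0+\frac{\kappa\,aa^\T}{z-1}-Z(z-A)^{-1}Z.
\]
The rational function $d=\det_\Pi\Psi$ is finite and positive at $z=\infty$. Let $k_\sigma$ be its order at $z=\sigma$, negative at a pole. Then $d$ is a constant multiple of $\prod_\sigma(1-\sigma t)^{k_\sigma}$, and hence
\begin{equation}\label{sum}
\Lambda(\log d)=\sum_\sigma k_\sigma\,\omega(\sigma),\qquad\omega(\sigma):=\frac{\sigma^2}2-\frac{\sigma^3}3 .
\end{equation}
Put $\rho=2\sqrt\delta<1$.

\smallskip\noindent{\it Claim 1: In the region $|z|>\rho$, the poles of $\Psi^{-1}$ are real and simple, with positive semidefinite residues.}

Define $U:V\to\R\oplus V$ by $Uv=(\sqrt\kappa\ip{a}{v},Zv)$. Put $b=\sqrt\kappa\,Zh$ and $A'=A+Z\Phi_0^{-1}Z$. The Woodbury formula gives
\[
\Psi^{-1}=\Phi_0^{-1}+\Phi_0^{-1}U^\T L^{-1}U\Phi_0^{-1},\qquad
L=\begin{pmatrix}-(z+\delta)&-b^\T\\-b&z-A'\end{pmatrix}.
\]
The Schur complement of the first entry of $L$ is
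\[
Y=z-A'+\frac{bb^\T}{z+\delta}.
\]
So $\Psi^{-1}=X_0+X_1^\T Y^{-1}X_1$, where $X_0,X_1$ are real rational functions with no pole other than $-\delta$. Now
\[
\operatorname{Im}Y=(\operatorname{Im}z)\Big(I-\frac{bb^\T}{|z+\delta|^2}\Big).
\]
The last factor is positive definite for $|z|>\rho$, because $\|b\|=\sqrt{\delta(1+\delta)}<\rho-\delta$. Hence $\|Y^{-1}\|=O(1/|\operatorname{Im}z|)$ locally uniformly in this region, and the poles of $Y^{-1}$ there are real and simple. Also, $\operatorname{Im}Y^{-1}\preceq0$ there when $\operatorname{Im}z>0$, so the residues are positive semidefinite. This proves Claim 1.

\smallskip
For all but finitely many complex $z$, the number $d$ is a product of $n$ eigenvalues of $\Psi$. Thus
\begin{equation}\label{sandwich}
\|\Psi^{-1}\|^{-n}\le|d|\le\|\Psi\|^n .
\end{equation}
It follows that $k_\sigma=0$ for every nonreal $\sigma$ with $|\sigma|>\rho$, even if $\Pi$ has a pole at $\sigma$.

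For real $z$, let $\nu(z)$ be the number of negative eigenvalues of $T=\Psi\Pi+I-\Pi$. Then $0\le\nu\le n$, and $\nu(z)=0$ for large $|z|$.

\smallskip\noindent{\it Claim 2: For real $\sigma$ with $|\sigma|>\rho$,}
\[
k_\sigma=\begin{cases}\nu(\sigma-)-\nu(\sigma+)&\text{if }\sigma\ne1,\\ \nu(\sigma-)-\nu(\sigma+)-2&\text{if }\sigma=1.\end{cases}
\]

Both $T$ and $T^{-1}=\Psi^{-1}\Pi+I-\Pi$ have at most a simple pole at $\sigma$. Their residues are those of $\Psi$ and $\Psi^{-1}$ multiplied by the value of $\Pi$ at $z=\sigma$, and the factors commute.

By Rellich's theorem \cite[Chapter II, \S6]{kato}, applied to $(z-\sigma)T$, the eigenvalues of $T$ are meromorphic near $\sigma$, with analytic orthonormal eigenvectors. Each eigenvalue has order $-1$, $0$ or $1$. By Claim 1, an eigenvalue of order $1$ passes from negative to positive as $z$ increases. One of order $-1$ with negative residue passes from positive to negative. In these cases, and for order $0$, the contribution to $\nu(\sigma-)-\nu(\sigma+)$ equals the order. For a pole with positive residue, it exceeds the order by $2$.

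It remains to count the positive residues. For $\sigma\ne1$, the residue of $\Psi$ is negative semidefinite. At $\sigma=1$ it is $B=\kappa aa^\T-ZPZ$, where $P$ is the orthogonal projection onto $\ker(A-I)$. Since $B[h]\ge\kappa-\delta>0$, the operator $B$ has exactly one positive eigenvalue. It commutes with $\Pi(1)$, and it is negative semidefinite on $\ker\Pi(1)\subseteq a^\perp$. So $B\Pi(1)$ also has exactly one positive eigenvalue. This proves Claim 2.

\smallskip
We have $\omega'(z)=z(1-z)$, $\omega(\pm\rho)>0$ and $\omega(1)=\frac16$. Summation by parts gives
\begin{align*}
\sum_{\sigma>\rho}k_\sigma\omega(\sigma)&=\nu(\rho+)\,\omega(\rho)+\int_\rho^\infty\nu\,\omega'\,dz-2\omega(1)\le\frac{n-2}6,\\
\sum_{\sigma<-\rho}k_\sigma\omega(\sigma)&=-\nu\big((-\rho)-\big)\,\omega(-\rho)+\int_{-\infty}^{-\rho}\nu\,\omega'\,dz\le0 .
\end{align*}
Finally, \eqref{sandwich} shows that $\big((z-1)\det(z-A)\big)^nd$ is a polynomial in $z$. So $d$ has at most $n(m+1)$ poles, and equally many zeros, counted with multiplicity. For $|\sigma|\le\rho$ we have $|\omega(\sigma)|\le\rho^2=4\delta$. These points therefore contribute at most $8n(m+1)\delta$ to \eqref{sum}.
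\end{proof}

\section{Barrier parameter of a cone invariant under a compact group}

We return to the notation of Section 2. Any compact linear group is orthogonal for a suitable inner product, and $\vartheta(K)$ does not depend on the inner product.

The proof below is a maximum principle for the third derivative, as in Calabi's work on affine spheres \cite{calabi}. The difficulty is that the Monge--Amp\`ere equation controls only $n$ directions, which move with the point, while the estimate is needed in all $m$ directions. Theorem \ref{det} overcomes this.

\begin{theorem}\label{main}
Let $K$ be a proper cone in $V$ that is invariant under a compact group $G$ of orthogonal maps. Then the canonical barrier of $K\cap\Sigma$ extends to a $G$-invariant $n$-barrier for $K$. In particular, $\vartheta(K)\le\dim V^H$.
\end{theorem}

\begin{proof}
Since $\Sigma$ meets every orbit, it meets $\Omega:=\inte(K)$. Hence $Q=K\cap\Sigma$ is a proper cone in $\Sigma$, with interior $\Omega\cap\Sigma$. Its canonical barrier $f$ is $N$-invariant. By Proposition \ref{lr}, applied after multiplication by invariant cutoff functions, $f$ extends to a smooth $G$-invariant function $F$ on $\Omega$. Clearly $F(tx)=F(x)-n\log t$. As $G$ is compact, $F$ tends to $\infty$ at the boundary.

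Each sublevel set of $f+\|\cdot\|^2$ is compact, convex and $N$-invariant. On it, $f-\varepsilon\|\cdot\|^2$ is convex for some $\varepsilon>0$. Extending this function by $\infty$ and using Proposition \ref{facts}(b), we see that $F''$ is positive definite on $\Omega$. At a regular point $y$, the operator $F''(y)$ commutes with $G_y$, hence with $\Pi_y$, and
\begin{equation}\label{ma}
\log{\det}_{\Pi_y}F''(y)=2F(y).
\end{equation}

It remains to show that
\[
\mu(y):=\max_{\|h\|=1}\frac{F'''(y)[h]}{2F''(y)[h]^{3/2}}
\]
is at most $1$. At a regular point $x\in\Omega$, the operator $\Pi_xF''(x)^{-1}$ is positive semidefinite. We put
\[
|\gamma|_x^2:=\ip{\Pi_xF''(x)^{-1}\gamma}{\gamma},\qquad
\Delta_x\psi:=\tr\big(\Pi_xF''(x)^{-1}\psi''(x)\big),
\]
and $C_0:=24n(m+1)$.

\smallskip\noindent{\it Claim: Let $x\in\Omega$ be regular, and let $\psi$ be a smooth function with $\psi\ge\mu$ near $x$ and $\psi(x)=\mu(x)>0$. Then, for $0<\delta<\frac14$,}
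\begin{equation}\label{key}
(1-C_0\delta)\,\mu(x)^2\le1+\frac{\Delta_x\psi}{\psi(x)}+\frac3\delta\,\frac{|\nabla\psi(x)|_x^2}{\psi(x)^2}.
\end{equation}
We prove the Claim in Steps 1--4 and apply it in Step 5.

\smallskip\noindent{\bf Step 1. Conditions at the maximum.}
Put $E=\mu(x)^2F$ and $\chi=\psi/\mu(x)$. For $y$ near $x$ and all $u\in V$,
\[
E'''(y)[u]\le2\chi(y)E''(y)[u]^{3/2}.
\]
Choose $h$ with $E''(x)[h]=1$ and $E'''(x)[h]=2$. Let $x_t=x+th$, and write the Taylor expansions
\[
\nabla E(x_t)\sim\sum p_jt^j,\qquad\Phi(t):=(1-t)E''(x_t)\sim\sum\Phi_jt^j .
\]
Put $a=p_1=\Phi_0h$. Then $\ip{a}{h}=1$ and $\Phi_1[h]=1$.

For any $v,w\in V$, the function
\[
J(\tau)=E'''(x+\tau v)[h+\tau w]-2\chi(x+\tau v)\,E''(x+\tau v)[h+\tau w]^{3/2}
\]
has a local maximum at $\tau=0$. The two derivatives of $E$ that occur here are the third and second $t$-derivatives, at $t=0$, of $E(x_t+\tau(v+tw))$. For $v=0$ we get $J'(0)=6\ip{p_2-p_1}{w}$. Hence $p_2=p_1$, that is,
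\begin{equation}\label{affine}
(1-t)\nabla E(x_t)=q_t+O(t^3),\qquad q_t:=(1-t)p_0+ta .
\end{equation}
Put $\alpha=\ip{a}{v+w}$ and $\gamma=\nabla\chi(x)$. The $\tau$-derivative of $E''(x+\tau v)[h+\tau w]$ at $0$ is $2\alpha$, and
\[
\tfrac16J''(0)=\Phi_3[v]+2\Phi_2[v,w]+\Phi_1[w]-\alpha^2-2\alpha\ip{\gamma}{v}-\tfrac13\chi''(x)[v]\le0 .
\]
Let $\kappa=1+\delta$ and
\[
\Theta_j=\kappa aa^\T-\Phi_j\quad(j=1,2,3),\qquad B=\delta^{-1}\gamma\gamma^\T+\tfrac13\chi''(x).
\]
Since $2\alpha\ip{\gamma}{v}\le\delta\alpha^2+\delta^{-1}\ip{\gamma}{v}^2$, we obtain
\begin{equation}\label{hankel}
\begin{pmatrix}\Theta_3+B&\Theta_2\\ \Theta_2&\Theta_1\end{pmatrix}\succeq0 .
\end{equation}

\smallskip\noindent{\bf Step 2. A rational model for $\Phi$.}
We use the standard construction from the truncated moment problem. By \eqref{hankel}, $\Theta_1\succeq0$ and $\ker\Theta_1\subseteq\ker\Theta_2$. With $+$ denoting the pseudoinverse, put $Z=\Theta_1^{1/2}$ and $A=Z^+\Theta_2Z^+$. Then
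\[
ZAZ=\Theta_2,\qquad ZA^2Z=\Theta_2\Theta_1^+\Theta_2\preceq\Theta_3+B,\qquad\|Zh\|^2=\kappa-1=\delta .
\]
Define $\Psi$ by \eqref{model}. Its Taylor coefficients are $\Psi_j=\kappa aa^\T-ZA^{j-1}Z$ for $j\ge1$. Thus
\begin{equation}\label{match}
\Phi_j=\Psi_j\quad(j=0,1,2),\qquad\Phi_3-\Psi_3\preceq B .
\end{equation}

\smallskip\noindent{\bf Step 3. The model inherits the symmetry.}
Let $\Pi(t)$ be the rational function that equals $\Pi_{x_t}$ for small $t$. For $D\in\g$, the invariance of $E$ gives $\ip{\nabla E(y)}{Dy}=0$ and $E''(y)Dy=D\nabla E(y)$. By \eqref{affine},
\begin{equation}\label{inv}
\ip{q_t}{Dx_t}=O(t^3),\qquad\Phi(t)Dx_t=Dq_t+O(t^3).
\end{equation}
The first expression is a polynomial of degree at most two, so it vanishes identically. For small $t$ this says that $q_t\in(\g x_t)^\perp\subseteq\Sigma_{x_t}$. Hence $\Pi(t)q_t=q_t$ identically. Evaluating both identities at $t=1$, we find
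\[
\Pi(1)a=a,\qquad\ip{a}{Dx+Dh}=0 .
\]

The coefficient of $t^2$ in the second relation of \eqref{inv} gives $\Phi_2Dx+\Phi_1Dh=0$. Therefore
\[
Z(AZDx+ZDh)=\Theta_2Dx+\Theta_1Dh=0.
\]
The vector in parentheses lies in the range of $Z$, so it is zero. We conclude that
\[
ZDx_t=(I-tA)ZDx,\qquad\ip{a}{Dx_t}=(1-t)\ip{a}{Dx}.
\]
Substitution in \eqref{model} shows that $\Psi(t)Dx_t$ is affine in $t$. By \eqref{match} and \eqref{inv},
\begin{equation}\label{exact}
\Psi(t)Dx_t=Dq_t\qquad(D\in\g).
\end{equation}

Fix a small $t$ and a vector $w\in\Sigma_{x_t}^\perp$. Since $\Sigma_{x_t}^\perp\subseteq\g x_t$, we can write $w=Dx_t$. Let $\bar D$ be the average of $gDg^{-1}$ over $g\in G_{x_t}$. Then $\bar Dx_t=\Pi(t)w=0$. Replacing $D$ by $D-\bar D$, we may assume that $\bar D=0$. As $G_{x_t}$ fixes $q_t$, we get $\Pi(t)Dq_t=\bar Dq_t=0$.

By \eqref{exact}, the self-adjoint operator $\Psi(t)$ therefore preserves $\Sigma_{x_t}^\perp$, and so it commutes with $\Pi(t)$. Both functions are rational, so they commute identically.

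\smallskip\noindent{\bf Step 4. Proof of the Claim.}
By \eqref{match},
\[
\log{\det}_\Pi\Phi=\log{\det}_\Pi\Psi+t^3\tr\big(\Pi_x\Phi_0^{-1}(\Phi_3-\Psi_3)\big)+O(t^4).
\]
All hypotheses of Theorem \ref{det} have been verified, and $\Phi_0=\mu(x)^2F''(x)$. So
\[
\Lambda(\log{\det}_\Pi\Phi)\le\frac{n-2}6+\frac{C_0\delta}3+\frac1{\mu(x)^2}\Big(\frac{|\gamma|_x^2}\delta+\frac{\Delta_x\chi}3\Big).
\]
On the other hand, \eqref{ma} shows that $\log\det_\Pi\Phi$ differs by a constant from $n\log(1-t)+2\mu(x)^{-2}E(x_t)$. Since $\Lambda(\log(1-t))=\frac16$ and $\Lambda(E(x_t))=\frac13-\frac12$,
\[
\Lambda(\log{\det}_\Pi\Phi)=\frac n6-\frac1{3\mu(x)^2}.
\]
Comparing the last two displays gives \eqref{key}.

\smallskip\noindent{\bf Step 5. Conclusion.}
By averaging, choose $e\in\inte(K^*)$ fixed by $G$. Put
\[
\phi(y)=F(y)+(n+1)\log(1+\ip{e}{y})+\text{const}.
\]
The function $F(y)+n\log\ip{e}{y}$ is bounded below. So the sublevel sets of $\phi$ are compact subsets of $\Omega$, and we may choose the constant so that $\phi\ge0$.

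Let $x\in\Omega$ be regular. The restriction of $F$ to $\Sigma_x$ is an $n$-barrier for $K\cap\Sigma_x$. The first two barrier properties in Section 2 give $|\nabla F(x)|_x^2=n$ and $|e|_x\le\ip{e}{x}$. Also $\Delta_xF=n$, and the logarithmic term is concave. Hence
\begin{equation}\label{phi}
\Delta_x\phi\le n,\qquad|\nabla\phi(x)|_x\le3n .
\end{equation}

For large $R$, let $\zeta=1-\phi/R$. Let $M_R$ be the maximum of $\mu\zeta$ on $\{\phi\le R\}$, attained at $x_*$. Since $\mu>0$ (consider the direction $-y$ at $y$), we have $M_R>0$ and $\zeta(x_*)>0$. Put $\psi_*=M_R/\zeta$. Then
\[
\mu(y)-\psi_*(y)-\|y-x_*\|^4
\]
has a strict local maximum at $x_*$. This function is semiconvex near $x_*$, because $\mu$ is a maximum of functions whose second derivatives are locally uniformly bounded.

Jensen's lemma \cite[Lemma A.3]{cil} now gives the following for every $\varepsilon>0$: the points within $\varepsilon$ of $x_*$ that become local maxima after the addition of some linear function of norm at most $\varepsilon$ form a set of positive measure. By Proposition \ref{facts}(a), one of these points is regular.

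Apply the Claim at that point, and let $\varepsilon\to0$. There, the test function and its first two derivatives differ from those of $\psi_*$ by $o(1)$, while $\Pi_xF''(x)^{-1}$ stays bounded. Moreover,
\[
\frac{\nabla\psi_*}{\psi_*}=\frac{\nabla\phi}{R\zeta},\qquad
\frac{\Delta_x\psi_*}{\psi_*}=\frac{\Delta_x\phi}{R\zeta}+\frac{2|\nabla\phi|_x^2}{R^2\zeta^2}.
\]
Using \eqref{phi} and multiplying by $\zeta(x_*)^2\le1$, we obtain
\[
(1-C_0\delta)M_R^2\le1+\frac nR+\Big(2+\frac3\delta\Big)\frac{9n^2}{R^2}.
\]
As $R\to\infty$, the number $M_R$ increases to $\sup\mu$. Letting $R\to\infty$ and then $\delta\to0$ gives $\sup\mu\le1$.
\end{proof}

\begin{corollary}\label{cohom}
Let $G$ be a compact linear group of cohomogeneity $k$ that preserves some proper cone. Then
\[
k\le\sup_K\vartheta(K)\le k+4(k-1)^2\le4k^2,
\]
where $K$ runs over the $G$-invariant proper cones.
\end{corollary}

\begin{proof}
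By averaging, $G$ fixes a unit vector $e$. Let $x\in\Sigma$ be regular. If $Dx\in\Sigma$, then $Dx=\bar Dx$, where the average $\bar D$ of $D$ over $H$ commutes with $H$. So the tangent space of $Nx$ at $x$ is $\Sigma\cap\g x$, which has codimension $k$ in $\Sigma$. The stabilizer of $x$ in $N/H$ is trivial. Therefore
\[
n=k+\dim(N/H).
\]
Proposition \ref{facts}(c), applied to $N/H$ acting on $\Sigma\cap e^\perp$, gives $\rank(N/H)\le k-1$. A compact Lie group of rank $l$ has dimension at most $4l^2$: this holds for the circle and for each simple group, and it passes to products. The upper bound now follows from Theorem \ref{main}.

For the lower bound, we may assume that $k\ge2$. Let $w_0\ne0$ be regular for the action on $e^\perp$. By the slice theorem, there are smooth, compactly supported, invariant functions $u_1,\ldots,u_{k-1}$ on $e^\perp$ with independent gradients at $w_0$. For small $\varepsilon>0$, the functions $g_i=\|\cdot\|^2+\varepsilon u_i$ are convex, have independent gradients at $w_0$, and satisfy $g_i(0)<g_i(w_0)$.

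Let $K$ be the cone generated by the points $e+w$ with $w\in e^\perp$ and $g_i(w)\le g_i(w_0)$ for all $i$. Both $K$ and $K^*$ are invariant proper cones. The proper face $K^*\cap(e+w_0)^\perp$ is isomorphic to the cone generated by the vectors $\nabla g_i(w_0)$, which is simplicial of dimension $k-1$. Proposition \ref{chain} gives $\vartheta(K^*)\ge k$.
\end{proof}

\noindent{\bf Remarks.} (i) Let $O(p)$ act on $U\oplus\R^{p\times q}$, $p\ge q$, by left multiplication on the second summand. Then $\Sigma=U\oplus\R^{q\times q}$. Every invariant proper cone has $\vartheta\le\dim U+q^2\le2k$, for all $p$.

(ii) The setting of \cite{jg} is a case where $n=k$. Let $G$ be the automorphism group of a Euclidean Jordan algebra. The stabilizer of an element with distinct eigenvalues fixes its Jordan frame $\{e_i\}$ and contains the quadratic representations of all elements $\sum\pm e_i$. By the Peirce decomposition, $\Sigma$ is the span of the frame. So the barrier parameter of a proper spectral cone $\lambda^{-1}(Q)$ is at most the rank. Equality holds when $Q$ is polyhedral, by restriction to $\Sigma$ and Proposition \ref{chain}.

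(iii) For $O(p)$ acting on pairs consisting of a symmetric $p\times p$ matrix and a vector in $\R^p$, the group $H$ is trivial, $k=2p$ and $n=p(p+3)/2$. Thus Theorem \ref{main} alone cannot give a bound linear in $k$.

\section{Cones whose Lyapunov-like transformations are closed under adjoints}

It follows from the definition that $L\in\LL(K)$ if and only if $L^\T\in\LL(K^*)$. So the next result applies to every self-dual cone. Let $r(K)$ be the largest dimension of a commuting space of self-adjoint elements of $\LL(K)$. Since $I\in\LL(K)$, we have $r(K)\ge1$.

\begin{theorem}\label{red}
Let $K$ be a proper cone such that $\LL(K)$ is closed under adjoints. With $r=r(K)$ and $c=c(K)$,
\[
r\le\vartheta(K)\le4\cdot96^2\;r^2(r+c)^2 .
\]
\end{theorem}

\begin{proof}
{\it The lower bound.} Let $\mathfrak a$ be a commuting space of self-adjoint Lyapunov-like transformations of dimension $r$. By maximality it contains $I$. So the weights of $\mathfrak a$ on $V$ have as convex hull a polytope of dimension $r-1$.

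For a nonempty face $S$ of this polytope, let $P_S$ be the orthogonal projection onto the sum of the weight spaces belonging to $S$. Then $P_S=\lim_{t\to\infty}\exp(tL)$ for a suitable $L\in\mathfrak a$. Hence $P_S$ maps each of $K$ and $K^*$ into itself.

Take a complete flag of nonempty faces $S_1\subsetneq\cdots\subsetneq S_r$, and let $K_i$ be the smallest face of $K$ containing $P_{S_i}K$. Let $\alpha$ be a vertex of $S_i$ outside $S_{i-1}$, and let $s\in\inte(K^*)$. The functional $P_\alpha s\in K^*$ vanishes on $K_{i-1}$, but it is positive on the nonzero vectors of $P_\alpha K\subseteq K_i$. So the $K_i$ increase strictly, and Proposition \ref{chain} gives $\vartheta(K)\ge r$.

\smallskip
{\it The upper bound.} Write $\LL(K)=\mathfrak m\oplus\p$, with $\mathfrak m$ the skew part and $\p$ the self-adjoint part. This is a Cartan decomposition of a reductive Lie algebra of real rank $r$. Let $M$ be the identity component of the group of orthogonal automorphisms of $K$. It is compact, with Lie algebra $\mathfrak m$. By Corollary \ref{cohom}, it suffices to show that its cohomogeneity $k$ is at most $96r(r+c)$.

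Choose $e\in\inte(K)$ fixed by $M$. If $L\in\p$ and $Le=0$, then the maps $\exp(tL)$ preserve the convex body $(K-e)\cap(e-K)$. They are therefore bounded, and $L=0$. Thus
\[
V=\p e\oplus W\cong\p\oplus W
\]
as $M$-modules, where $W=(\p e)^\perp$.

The automorphisms of $K$ carry $e+W$ onto a set with nonempty interior. Hence some $w\in W$ satisfies
\[
m-c=\dim\LL(K)(e+w)\le\dim\p+\dim\mathfrak mw.
\]
So $M$ has cohomogeneity at most $c$ on $W$. Let $H$, with Lie algebra $\mathfrak h$, be a principal stabilizer for this action. Then
\begin{equation}\label{split}
k\le c+(\text{cohomogeneity of $H$ on }\p).
\end{equation}

Write $\p=\p_0\oplus\bigoplus_i\p_i$. Here $\p_0$ comes from the center, and each $\p_i$ comes from a noncompact simple ideal, of real rank $r_i$. Then $r=\dim\p_0+\sum r_i$. By Cartan's classification \cite[Chapter X]{helg}, for each $i$ one of the following holds.
\begin{itemize}
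\item $\dim\p_i\le16r_i^2$.
\item The ideal is $\mathfrak{so}(\ell,r_i)$, $\mathfrak{su}(\ell,r_i)$ or $\mathfrak{sp}(\ell,r_i)$ with $\ell\ge r_i$, and $\p_i=\F^{\ell\times r_i}$ with $\F=\R$, $\mathbb C$ or $\mathbb H$ respectively.
\end{itemize}
Call $i$ {\it large} if the second alternative holds with $\ell>2c+20$. For a large $i$, let $\mathfrak l$ be the corresponding simple ideal $\mathfrak{so}(\ell)$, $\mathfrak{su}(\ell)$ or $\mathfrak{sp}(\ell)$ of $\mathfrak m$. Its rank is at least $c+10$.

\smallskip\noindent{\it Claim: As an $\mathfrak l$-module, $W$ is the sum of a trivial module and at most $c$ copies of $\F^\ell$.}

We use the trace argument of Andreev, Vinberg and Elashvili \cite{ave}. By Proposition \ref{facts}(c), a maximal torus of $H$ has codimension at most $c$ in a maximal torus of $M$. So there is a nonzero $X\in\mathfrak h\cap\mathfrak l$. As an $H$-module, $W$ is the sum of $\mathfrak m/\mathfrak h$ and a trivial module. Consequently the index
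\[
\tr_W(X^2)\big/\tr_{\mathfrak l}\big((\operatorname{ad}X)^2\big)
\]
of the $\mathfrak l$-module $W$ is at most $1$. The index is additive in $W$ and does not depend on $X$.

By the table in \cite{ave}, in rank at least $10$ the only nontrivial irreducible real modules of index at most $1$ are $\F^\ell$ and the following:
\begin{itemize}
\item the adjoint module, of index $1$;
\item for $\mathfrak{su}(\ell)$, the complex skew-symmetric matrices, of index $(\ell-2)/\ell$;
\item for $\mathfrak{sp}(\ell)$, the traceless quaternion Hermitian matrices, of index $(\ell-1)/(\ell+1)$.
\end{itemize}
Each of these three has index greater than $\frac12$, so it occurs at most once in $W$. If it occurred, it would be $M$-invariant, and the centralizer of $\mathfrak l$ would act on it by scalars of modulus one. Its singular values would then give at least $\lfloor\ell/2\rfloor>c$ independent invariants of $M$ on $W$, which is impossible.

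Thus the nontrivial part of $W$ is $\F^{\ell\times q}$ for some $q$. The centralizer of $\mathfrak l$ acts on it by unitary right multiplications. Its singular values give $\min(\ell,q)$ independent invariants, so $q\le c$. This proves the Claim.

\smallskip
By the Claim, for each large $i$ the group $H$ contains the connected subgroup, with Lie algebra in $\mathfrak l$, that fixes a certain $c$-dimensional subspace of $\F^\ell$ pointwise. This subgroup acts trivially on the other summands of $\p$. In suitable coordinates, it moves every element of $\p_i=\F^{\ell\times r_i}$ to a matrix supported on the first $c+r_i$ rows. Such matrices form a space of dimension at most $4r_i(c+r_i)$.

If $i$ is not large, then $\dim\p_i\le\max\{16r_i^2,\,4r_i(2c+20)\}$. Hence every $H$-orbit in $\p$ meets a fixed subspace of dimension at most $r(16r+8c+80)$. By \eqref{split},
\[
k\le c+r(16r+8c+80)\le96\,r(r+c).\qedhere
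\]
\end{proof}

\end{document}
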